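# On pointwise adaptive deconvolution with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a function at a point from its convolution with a known kernel, observed in white noise. The function is smooth on an interval around the point and is otherwise an arbitrary square-integrable function. We give a necessary and sufficient condition on the kernel and the interval for uniformly consistent estimation. Under this condition alone, local Hölder smoothness yields the same minimax and adaptive rates as global Hölder smoothness. We find these rates up to constants depending only on the smoothness index. No decay or regularity of the Fourier transform of the kernel is assumed. For some kernels the minimax risk is infinite until the interval reaches a critical length.

*Keywords:* adaptive estimation; deconvolution; entire functions of exponential type; local smoothness; rates of convergence

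## 1. Introduction

The subject of this paper is the recovery of a function at one point from indirect data, when smoothness is available only near that point. The observations are

$$dy(t)=(Kf)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R,$$

where $W$ is a two-sided Wiener process, $f\in L_2(\mathbb R)$ is real, and $Kf=K\star f$. The kernel $K$ is a known real integrable function or finite signed measure. We estimate $f(0)$ and write $\hat g(\lambda)=\int g(t)e^{-it\lambda}dt$.

Let $D=[-d,d]$. For an integer $l\ge1$ and $p\in[1,\infty]$ with $pl>1$, the class $W_p^l(L,D)$ consists of all $f\in L_2(\mathbb R)$ with $\|f^{(l)}\|_{L_p(D)}\le L|D|^{1/p}$. It places no bound on $f$ outside $D$.

Goldenshluger (1999, Theorem 1) assumed that $\hat K$ has no zeros and that $|\hat K(\lambda)|\ge c_0|\lambda|^{-\alpha}$ for large $|\lambda|$. He constructed an estimator whose risk on these classes, for $l$ below a preassigned bound, is

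$$O\Big(\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)^{q/(q+\beta)}\Big),\qquad q=l-1/p,\quad \beta=\alpha+1/2. \tag{1}$$

Optimality of the logarithmic factor was shown for Green's functions of differential operators. For exponentially decaying $\hat K$ he used a second estimator and the extra assumption $|f|\le M$ on $\mathbb R$.

Later work on more general kernels restricts $f$ globally. In density deconvolution, Butucea and Comte (2009) proved an oracle inequality for general non-vanishing $\hat K$, with the bias measured by the tail of $\hat f$. Their lower bounds, like those of Pensky (2017), require two-sided polynomial or exponential bounds on $\hat K$. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) allow periodic zeros of $\hat K$ under tail conditions on $f$. Klemelä and Tsybakov (2004) found exact adaptive constants for the Riesz kernel on Sobolev classes.

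For abstract convex classes, Donoho (1994) and Cai and Low (2005) express minimax and adaptive risks through a modulus of continuity. The form of our logarithmic factor comes from the latter paper. That theory does not evaluate the modulus of a local class, or tell whether it is finite.

We settle these questions for local Hölder classes and every kernel. Put

$$w=|\hat K|^{-2},\qquad \sigma^2(T)=\frac1{2\pi}\int_{-T}^T w(\lambda)\,d\lambda .$$

Our results are as follows.

* Uniformly consistent estimation, on a local Hölder class or on $W_p^l(L,D)$, is possible if and only if $\sigma$ is finite and the range of the adjoint $K^*$ contains a non-zero function supported in $D$.
* In that case the minimax risk for local Hölder smoothness $q$ is of order $\inf_T\max\{LT^{-q},\varepsilon\sigma(T)\}$. We also obtain matching bounds for adaptation, with no upper limit on $q$.
* The bound (1) is attainable on all classes $W_p^l(L,D)$ if and only if $\sigma(T)=O(T^\beta)$.
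* If $|\hat K(\lambda)|\asymp e^{-\gamma|\lambda|^\alpha}$, the assumption $|f|\le M$ can be removed exactly when $\alpha<1$.

The main new step is Lemma 1. From a single compactly supported function in the range of $K^*$, it produces local smoothing kernels that perform as well as band-limited ones at all small bandwidths.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. Construction of the estimator

We use two assumptions. Theorem 3 shows that both are necessary.

**Assumption A.** $\sigma(T)<\infty$ *for all* $T>0$.

**Assumption B.** *The range of $K^*$ in $L_2(\mathbb R)$ contains a non-zero function vanishing outside $[-d,d]$.* We then call $d$ *admissible*.

Assumption A holds whenever $\hat K$ has no zeros. Since $\hat K$ is bounded, it implies that $\sigma$ increases continuously and strictly from $0$ to $\infty$. Under Assumption A, a function $\varphi$ equals $K^*h$ for some $h\in L_2$ if and only if

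$$\|\varphi\|_K^2:=\frac1{2\pi}\int|\hat\varphi|^2w\,d\lambda<\infty .$$

In that case $\|h\|_2=\|\varphi\|_K$. For real $\varphi$, the statistic $\int h\,dy$ is Gaussian with mean $\langle f,\varphi\rangle$ and variance $\varepsilon^2\|\varphi\|_K^2$. This is the linear functional strategy, as used by Goldenshluger (1999).

Fix $k$ such that $\hat k$ is even, infinitely differentiable, supported in $[-1/4,1/4]$ and equal to $1$ near $0$, with $0\le\hat k\le1$. Let $k_T(t)=Tk(Tt)$. Then $\|k_T\|_K\le\sigma(T)$, but $k_T$ has unbounded support and hence unbounded bias on a local class. Multiplying it by a cutoff may make $\|\cdot\|_K$ infinite. The following lemma overcomes this.

**Lemma 1.** *Let Assumption A hold, let $d$ be admissible, and let $m\ge1$ be an integer. For all sufficiently large $T$ there is a real function $\varphi_T$, vanishing outside $[-d,d]$, such that*

$$\int t^j\varphi_T(t)\,dt=\delta_{j0}\ \ (0\le j\le m),\qquad \|\varphi_T-k_T\|_2\le T^{-m},\qquad \|\varphi_T\|_K\le2\sigma(T). \tag{2}$$

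The proof is in Section 4.1.

We now remove the dependence on $d$ and $m$. Choose admissible numbers $d_1\ge d_2\ge\cdots$ such that every admissible $d$ satisfies $d\ge d_m$ for some $m$. Choose $1\le\tau_1<\tau_2<\cdots\to\infty$ so that Lemma 1 applies to $(d_m,m)$ for $T\ge\tau_m$. For $\tau_m\le T<\tau_{m+1}$, let $\varphi_T=K^*h_T$ be the function it provides. This family depends only on $K$.

The estimator has one design parameter, $r\ge\varepsilon\sigma(\tau_1)$, which is the accuracy sought at $f=0$. For $j\ge0$ define $T_j$ by $\varepsilon\sigma(T_j)=2^jr$, and set

$$Y_j=\int h_{T_j}\,dy,\qquad z_j=2^{j+2}\sqrt{j+1}\;r,\qquad I_j=[Y_j-2z_j,\;Y_j+2z_j].$$

Take the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is non-empty, and let $f_r^*$ be the midpoint of this intersection. Put $f_r^*=0$ if there is no such $j$.

This is the scheme of Lepskii (1991) in the interval form of Goldenshluger and Nemirovski (1997), with level-dependent thresholds as in Lepskii *et al.* (1997). The grid is geometric in $\sigma(T)$, so no regularity of $\sigma$ is needed.

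## 3. Pointwise adaptive deconvolution under local smoothness

Write $\mathcal R(\tilde f,f)=(E_f|\tilde f-f(0)|^2)^{1/2}$. Let $\mathcal R(\tilde f,\mathcal F)$ be its supremum over a class $\mathcal F$, and let $\mathcal R^*(\mathcal F)$ be the infimum of the latter over all estimators.

For $q>0$ we use a large local class and a small global one, both contained in $L_2(\mathbb R)$.

* $H^q(L,D)$ consists of the $f$ for which some polynomial $P$ of degree at most $q$ satisfies $|f(t)-P(t)|\le L|t|^q$ on $D$.
* $\Sigma^q(L)$ consists of the $f$ with $|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{q-m}$ for all $s,t\in\mathbb R$, where $m$ is the largest integer less than $q$.

Taylor's formula and Hölder's inequality give

$$\Sigma^q(L)\subset H^q(L,D),\qquad \Sigma^l(L)\subset W_p^l(L,D)\subset H^{l-1/p}(L|D|^{1/p},D). \tag{3}$$

### 3.1. Upper and lower bounds

Let $\ln_+x=\max(\ln x,0)$ and $v_r(T)=\varepsilon\sigma(T)\,[1+\ln_+(\varepsilon\sigma(T)/r)]^{1/2}$. Define

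$$\rho_q(\varepsilon,L)=\inf_{T>0}\max\{LT^{-q},\varepsilon\sigma(T)\},\qquad \psi_q(\varepsilon,L,r)=\inf_{T>0}\max\{LT^{-q},v_r(T)\}.$$

Under Assumption A, each infimum is attained at the unique *balance point* where its two terms are equal. Also $\rho_q\le\psi_q$, and $\rho_q\to0$ as $\varepsilon\to0$.

**Theorem 1.** *Let Assumption A hold, let $d$ be admissible, and let $q>0$. There are $\tau=\tau(K,q,d)$ and a constant $C(q)$, depending on $q$ only, such that for all $\varepsilon,L>0$ and $r\ge\varepsilon\sigma(\tau)$,*

$$\mathcal R(f_r^*,0)\le36r,\qquad \mathcal R\big(f_r^*,H^q(L,D)\big)\le C(q)\max\{r,\psi_q(\varepsilon,L,r)\}. \tag{4}$$

*In particular, let $f^*$ correspond to $r=\varepsilon\ln(1/\varepsilon)$. This estimator does not depend on $q$, $L$ or $d$, and for $\varepsilon\le\varepsilon_0(K,q,L,d)$,*

$$\mathcal R\big(f^*,H^q(L,D)\big)\le C(q)\,\rho_q\big(\varepsilon\sqrt{\ln(1/\varepsilon)},L\big). \tag{5}$$

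By (3), the theorem covers every class $W_p^l(L,D)$. The next assumption is used only in the lower bound for $p<\infty$.

**Assumption C.** *There is $C_0$ such that $\sigma^2(T)\int_T^{2T}|\hat K|^2d\lambda\le C_0T^2$ for all $T>0$.*

Call $|\hat K|$ *essentially decreasing* if it is within constant factors of a positive non-increasing function of $|\lambda|$. Such kernels satisfy Assumption C, because the two factors are $O(T|\hat K(T)|^{-2})$ and $O(T|\hat K(T)|^2)$.

**Theorem 2.** *Let Assumption A hold and let $\varepsilon,L,r,q>0$. Every estimator with $\mathcal R(\tilde f,0)\le r$ satisfies*

$$\mathcal R\big(\tilde f,\Sigma^q(L)\big)\ge\tfrac1{20}\,\psi_q(\varepsilon,L,r). \tag{6}$$

*If Assumption C also holds, then with a constant $c=c(l,p,C_0)>0$,*

$$\mathcal R\big(\tilde f,W_p^l(L,D)\big)\ge c\,\psi_{l-1/p}(\varepsilon,L|D|^{1/p},r). \tag{7}$$

**Theorem 3.** *Let $K$ be any kernel and let $\varepsilon>0$.*

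*(i) If $d$ is not admissible, the minimax risk over the functions in $L_2(\mathbb R)$ that are constant on $D$ is infinite.*

*(ii) If $\sigma(T)=\infty$ for some $T$, then $\mathcal R^*(\Sigma^q(L))\ge LT^{-q}/4$.*

These theorems are proved in Section 4. Together they give the following.

**Corollary 1.** *The minimax risk on $H^q(L,D)$, or on $W_p^l(L,D)$, tends to zero with $\varepsilon$ if and only if Assumptions A and B hold. In that case, for $\varepsilon\le\varepsilon_0(K,q,L,d)$,*

$$\tfrac1{20}\rho_q(\varepsilon,L)\le\mathcal R^*(\Sigma^q(L))\le\mathcal R^*(H^q(L,D))\le C(q)\rho_q(\varepsilon,L). \tag{8}$$

*Moreover, let $\tilde f$ be any estimator with finite risk at $0$, and put $r=\max\{\mathcal R(\tilde f,0),\varepsilon\ln(1/\varepsilon)\}$. Then for all $q$, $L$, admissible $d$ and $\varepsilon\le\varepsilon_0(K,q,L,d)$,*

$$\mathcal R\big(f_r^*,H^q(L,D)\big)\le20\,C(q)\,\mathcal R\big(\tilde f,\Sigma^q(L)\big). \tag{9}$$

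*Proof.* The first assertion follows from (3), (5) and Theorem 3. Since $\sigma^2(T)\ge T/(\pi\|\hat K\|_\infty^2)$, the quantity $\rho_q$ is at least a constant multiple of $\varepsilon^{2q/(2q+1)}$. Hence, for small $\varepsilon$,

$$\varepsilon\sigma(\tau)\le\varepsilon\ln(1/\varepsilon)\le\rho_q(\varepsilon,L). \tag{10}$$

The lower bound in (8) follows from (6). For the upper bound use (4) with $r=\rho_q$, in which case $\psi_q=\rho_q$. For (9), note that by (6) and (10) both $\psi_q$ and $r$ are at most $20\,\mathcal R(\tilde f,\Sigma^q(L))$. ∎

By (9), every estimator is matched by one member of our family on all Hölder classes at once. This holds even when the competitor is judged only on globally smooth functions.

We can also identify the exact range of validity of (1).

**Corollary 2.** *For any kernel and any $\beta>0$ the following are equivalent.*

*(a) $\sigma(T)=O(T^\beta)$ as $T\to\infty$.*

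*(b) One estimator satisfies (1), with $q=l-1/p$, on every class $W_p^l(L,D)$.*

*(c) One estimator does so on two classes $W_\infty^l(L,D)$ and $W_\infty^{l'}(L,D)$ with $l<l'$.*

*Proof.* Under (a), every $d$ is admissible, because smooth compactly supported functions have finite $\|\cdot\|_K$. Then (3) and (5) give (b). Clearly (b) implies (c).

Assume (c). Assumption A holds by Theorem 3(ii). Put $\delta=\varepsilon\sqrt{\ln(1/\varepsilon)}$ and $\kappa=l/(l+\beta)$. For some $\gamma>0$ and all small $\varepsilon$, the bound on the smoother class gives $\mathcal R(\tilde f,0)\le r:=\delta^\kappa\varepsilon^{2\gamma}$. By (3) and (6), $\psi_l(\varepsilon,L,r)\le A\delta^\kappa$ for some constant $A$.

Define $T$ by $LT^{-l}=2A\delta^\kappa$. It lies below the balance point, so $v_r(T)\le A\delta^\kappa$. Either $\varepsilon\sigma(T)\le\delta^\kappa\varepsilon^\gamma$, or $v_r(T)\ge\sqrt\gamma\,\delta\sigma(T)$. In both cases $\sigma(T)=O(\delta^{\kappa-1})=O(T^\beta)$. As $\varepsilon\to0$, $T$ runs through all large values, which proves (a). ∎

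Two limitations should be noted. First, unlike the threshold on $\varepsilon$ in Goldenshluger (1999), our $\tau$ and $\varepsilon_0$ are not explicit. Second, if $p<\infty$ and Assumption C fails, the consistency criterion and the upper bound still apply to $W_p^l(L,D)$, but we do not claim that the bound is sharp.

### 3.2. Admissible intervals

Assumption B is closely related to interpolation of a stationary process with spectral density $|\hat K|^2$ across a gap; see Dym and McKean (1976). Parts (i)–(iii) below follow from classical Fourier analysis. Let

$$\mathcal L(K)=\int\frac{\ln|\hat K(\lambda)|}{1+\lambda^2}\,d\lambda\in[-\infty,\infty).$$

**Theorem 4.**

*(i) If $\mathcal L(K)=-\infty$, no $d$ is admissible.*

*(ii) If $\int_1^\infty T^{-2}\ln_+\sigma(T)\,dT<\infty$, every $d>0$ is admissible.*

*(iii) Suppose that $|\hat K|$ is essentially decreasing, or $\ln|\hat K|$ is Lipschitz, or $K$ is an infinitely divisible distribution. If $\mathcal L(K)>-\infty$, every $d>0$ is admissible. In the infinitely divisible case, $\mathcal L(K)>-\infty$ if and only if there is no Gaussian component and the Lévy measure $\nu$ satisfies $\int\min(1,|x|)\,\nu(dx)<\infty$.*

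*(iv) Let $K(t)=\frac12(1-|t|)_++\frac12(2\pi)^{-1/2}e^{-t^2/2}$. Then $\hat K>0$, $\ln\sigma(T)\asymp T^2$ as $T\to\infty$, and $d$ is admissible if and only if $d\ge1$.*

Suppose that $|\hat K(\lambda)|\asymp e^{-\gamma|\lambda|^\alpha}$. If $\alpha<1$, then $f^*$ attains the minimax rate $(\ln(1/\varepsilon))^{-(l-1/p)/\alpha}$ on every $W_p^l(L,D)$, with no global bound on $f$. If $\alpha\ge1$, as for the Cauchy and Gaussian kernels, the minimax risk is infinite.

In example (iv), neither component of the mixture permits uniform consistency on any local class. The triangular density violates Assumption A and the Gaussian density violates Assumption B. For the mixture itself,

$$\mathcal R^*(H^q(L,D))=\infty\quad(d<1),\qquad \mathcal R^*(H^q(L,D))\asymp(\ln(1/\varepsilon))^{-q/2}\quad(d\ge1).$$

## 4. Proofs

### 4.1. Proof of Lemma 1

We first cut off $k_T$, and then interpolate the Fourier transform of the result at the zeros of the transform of the function given by Assumption B. The cutoff is of Ehrenpreis type (Hörmander 1990, Section 1.4). The interpolation uses Hermite's contour formula, familiar from non-harmonic Fourier series (Levinson 1940).

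Let $PW_a$ be the set of Fourier transforms of complex $L_2$ functions vanishing outside $[-a,a]$. By the Paley–Wiener theorem, these are the entire functions of exponential type at most $a$ that are square-integrable on $\mathbb R$.

We use Cartwright's theorem that an entire function of exponential type which is bounded on $\mathbb R$ has completely regular growth (Levin 1980, Chapter V, Theorem 11; the definition is in Chapter III). For Fourier transforms it reads as follows.

> Let $F=\hat g$, where $g\in L_2$ and $[-a,a]$ is the smallest closed interval supporting $g$. There is a set $E\subset(0,\infty)$ with $|E\cap(0,R)|=o(R)$ such that, as $R\to\infty$ outside $E$,
> $$\max_{|z|=R}\big|\ln|F(z)|-a|\operatorname{Im}z|\big|=o(R). \tag{11}$$

Take $g$ from Assumption B. Translation preserves $\|g\|_K$, so we may suppose that its smallest supporting interval is $[-a,a]$, with $0<a\le d$. Put $F=\hat g$. Constants below may depend on $K$, $g$ and $m$. A quantity is called *negligible* if it is $O(T^{-N})$ for every $N$.

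*Step 1: division.* Let $S$ be a rational function, bounded at infinity, such that $FS$ is entire. Then

$$FS\in PW_a,\qquad \int|FS|^2w\,d\lambda<\infty. \tag{12}$$

Indeed, $|FS|\le C|F|$ outside a disc, $FS$ is bounded in the disc, and $w$ is locally integrable.

The function $F$ has infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times an exponential, which is not in $L_2(\mathbb R)$. So there is a polynomial $Q$ of degree at least $m$ such that $F/Q$ is entire and non-zero at $0$.

For $0\le j\le m$, the function $z^jF/Q$ satisfies (12) and vanishes at $0$ to order exactly $j$. Linear combinations of these functions therefore have arbitrary derivatives of orders $0,\dots,m$ at $0$. Hence there are functions $u_0,\dots,u_m$, supported in $[-a,a]$ and independent of $T$, with

$$\|u_i\|_K<\infty,\qquad \int t^ju_i(t)\,dt=\delta_{ij}\quad(0\le i,j\le m). \tag{13}$$

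*Step 2: cutoff.* Let $n=\lfloor aT/(12e)\rfloor$. Let $\chi$ be the indicator of $[-2a/3,2a/3]$ convolved with $n$ uniform densities on $[-a/(3n),a/(3n)]$. Then $0\le\chi\le1$, $\chi=1$ on $[-a/3,a/3]$, and $\chi=0$ outside $[-a,a]$. Since $|\sin\zeta|\le e^{|\operatorname{Im}\zeta|}$,

$$|\hat\chi(z)|\le\frac2{|z|}\Big(\frac{3n}{a|z|}\Big)^ne^{a|\operatorname{Im}z|}.$$

The Fourier transform $H\in PW_a$ of $\chi k_T$ is

$$H(z)=\frac1{2\pi}\int_{-T/4}^{T/4}\hat k(u/T)\,\hat\chi(z-u)\,du .$$

If $|z|\ge T/2$, then $|z-u|\ge|z|/2\ge T/4$ in this integral. Consequently

$$|H(z)|\le\frac{T}{\pi|z|}\,e^{-n+a|\operatorname{Im}z|},\qquad |z|\ge T/2. \tag{14}$$

As $k$ is a Schwartz function, $\|(1-\chi)k_T\|_2$ and $\int|t|^j|(1-\chi)k_T|\,dt$, $j\le m$, are negligible. Also $\int t^jk_T\,dt=\delta_{j0}$ and $|\hat k_T|\le1$. Thus the moments of $\chi k_T$ of order $j\le m$ differ negligibly from $\delta_{j0}$, and $\sup_{\mathbb R}|H|\le1+o(1)$.

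*Step 3: interpolation.* Since $n$ is of order $T$, (11) gives, for all large $T$, a radius $R\in[T/2,3T/4]$ such that $|F(z)|\ge e^{a|\operatorname{Im}z|-n/2}$ on $|z|=R$. The growth in $\operatorname{Im}z$ cancels that in (14), and we obtain

$$|H(z)/F(z)|\le e^{-n/2},\qquad |z|=R. \tag{15}$$

Let $S$ be the sum of the principal parts of $H/F$ at its poles in $|z|<R$. Then $S$ is rational and vanishes at infinity, and $H/F-S$ is holomorphic on the closed disc. Hence $G=FS$ is entire. By (12), $G=\hat g_T$ for a function $g_T$ supported in $[-a,a]$.

For real $\lambda\ne\pm R$ put

$$\Phi(\lambda)=\frac1{2\pi i}\oint_{|z|=R}\frac{H(z)}{F(z)}\,\frac{dz}{z-\lambda}.$$

Apply Cauchy's formula to $H/F-S$ inside the circle and to $S$ outside it. This gives $\Phi=H/F-S$ for $|\lambda|<R$ and $\Phi=-S$ for $|\lambda|>R$. So $G-H\mathbf 1_{(-R,R)}=-F\Phi$, and (15) yields

$$\big|G(\lambda)-H(\lambda)\mathbf 1_{(-R,R)}(\lambda)\big|\le\frac{R\,e^{-n/2}}{\big||\lambda|-R\big|}\,|F(\lambda)|. \tag{16}$$

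*Step 4: the neighbourhoods of $\pm R$.* By the Cauchy–Schwarz inequality and Plancherel's identity, every $U\in PW_a$ satisfies

$$\sup_{\mathbb R}|U|^2\le(a/\pi)\|U\|_2^2. \tag{17}$$

Let $\eta=\pi/(8a)$. The set $\{\lambda:||\lambda|-R|<\eta\}$ has measure at most $4\eta$, so by (17) it carries at most half of $\|U\|_2^2$. Apply this to $U=G-H$ and use (16) on the complement of the set:

$$\|G-H\|_2\le\sqrt2\,\Big(T\eta^{-1}e^{-n/2}\|F\|_2+\|H\mathbf 1_{\{|\lambda|>R\}}\|_2\Big).$$

By (14), the right-hand side is negligible. It follows that $\|g_T-k_T\|_2$ is negligible. Since $g_T-\chi k_T$ is supported in $[-a,a]$, so are the moment errors

$$\mu_j=\int t^jg_T\,dt-\delta_{j0},\qquad 0\le j\le m.$$

By (17) again, $\sup_{\mathbb R}|G|\le1+o(1)$. For $|\lambda|>T$, (16) gives $|G(\lambda)|\le3e^{-n/2}|F(\lambda)|$. Splitting the integral at $|\lambda|=T$, we get

$$\|g_T\|_K^2\le(1+o(1))\,\sigma^2(T)+9e^{-n}\|g\|_K^2 .$$

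Finally, let $\varphi_T=\operatorname{Re}\big(g_T-\sum_{j\le m}\mu_ju_j\big)$. Taking the real part does not increase $\|\cdot\|_K$, because $w$ is even. By (13) and the estimates above, $\varphi_T$ satisfies (2) for all large $T$. ∎

### 4.2. Proof of Theorem 1

We begin with the bias. Choose $m_0\ge q+1$ with $d_{m_0}\le d$, and set $\tau=\max\{\tau_{m_0},d^q\sqrt{2d}\}$. Let $f\in H^q(L,D)$, with polynomial $P$, and let $T\ge\tau$. Then $\varphi_T$ is supported in $D$ and $\int P\varphi_T\,dt=P(0)=f(0)$. By (2),

$$|\langle f,\varphi_T\rangle-f(0)|\le L\int|t|^q|k_T|\,dt+Ld^q\sqrt{2d}\;T^{-q-1}\le c_qLT^{-q},$$

where $c_q=1+\int|t|^q|k|\,dt$.

The condition $r\ge\varepsilon\sigma(\tau)$ gives $T_j\ge\tau$ for all $j$. Hence

$$|Y_j-f(0)|\le b_j+|\xi_j|,\qquad b_j=c_qLT_j^{-q},$$

where $\xi_j$ is centred Gaussian with standard deviation at most $2^{j+1}r$. In particular, $P(|\xi_j|>z_j)\le e^{-2(j+1)}$.

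Let $J$ be the smallest $j$ with $b_j\le z_j$. Let $N$ be the smallest $j\ge J$ such that $|\xi_i|\le z_i$ for all $i\ge j$. It is finite almost surely by the Borel–Cantelli lemma. All the intervals $I_i$, $i\ge N$, contain $f(0)$. Therefore $f_r^*\in I_N$, and $|f_r^*-f(0)|\le4z_N$.

For $j>J$, the event $N=j$ implies $|\xi_{j-1}|>z_{j-1}$. Thus

$$Ez_N^2\le z_J^2+z_0^2\sum_{j\ge1}(j+1)(4e^{-2})^j\le5z_J^2,$$

and $\mathcal R(f_r^*,f)\le9z_J$. For $f=0$ the same argument applies with $b_j=0$ and $J=0$, and gives the bound $36r$.

Next, $z_J\le\max\{z_j,3b_j\}$ for every $j$. This is clear for $j\ge J$, while for $j<J$ we have $z_J\le3z_{J-1}<3b_{J-1}\le3b_j$.

Let $T$ be the balance point of $\psi=\psi_q(\varepsilon,L,r)$, and let $j$ be the first index with $T_j\ge T$. Then $b_j\le c_q\psi$. If $j=0$, then $z_j=4r$. Otherwise $2^{j-1}<x:=\varepsilon\sigma(T)/r$, so

$$z_j\le8\varepsilon\sigma(T)\sqrt{2+\log_2x}\le12\,v_r(T)=12\psi .$$

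This proves (4) with $C(q)=\max\{108,27c_q\}$.

Now let $r=\varepsilon\ln(1/\varepsilon)$ and $\delta=\varepsilon\sqrt{\ln(1/\varepsilon)}$, with $\varepsilon$ small. The elementary bound (10) shows that (4) applies and that $r\le\rho_q(\delta,L)$. At the balance point $T$ of $\rho_q(\delta,L)$ we have $\varepsilon\sigma(T)\le\rho_q(\delta,L)\le1$. Hence $1+\ln_+(\varepsilon\sigma(T)/r)\le\ln(1/\varepsilon)$, that is, $v_r(T)\le\delta\sigma(T)$. So $\psi\le\rho_q(\delta,L)$, and (5) follows. ∎

### 4.3. Proof of Theorem 2

We use a form of the constrained risk inequality of Brown and Low (1996). The likelihood ratio satisfies $E_0(dP_f/dP_0)^2=\exp(\|Kf\|_2^2/\varepsilon^2)$. Bounding $E_f|\tilde f|$ by the Cauchy–Schwarz inequality gives

$$|f(0)|\le\mathcal R(\tilde f,f)+\mathcal R(\tilde f,0)\exp\big(\|Kf\|_2^2/(2\varepsilon^2)\big). \tag{18}$$

Let $0<c\le1$ and $\theta=v_r(T)$. Suppose that a class $\mathcal F$ contains $0$ and a function $f$ with

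$$f(0)=c\theta,\qquad \|Kf\|_2\le\theta/\sigma(T). \tag{19}$$

We claim that $\mathcal R:=\mathcal R(\tilde f,\mathcal F)\ge c^2\theta/5$.

Put $s=\varepsilon\sigma(T)$ and $r_0=\mathcal R(\tilde f,0)\le\min(r,\mathcal R)$. If $s\le r$, then $\theta=s$, and (18) gives $c\theta\le(1+\sqrt e)\mathcal R$. If $s>r$, then $\theta^2/s^2=1+\ln(s/r)$, and the last term in (18) is at most

$$r_0\sqrt{es/r}\le\sqrt{e\mathcal R\theta}\le\frac{c\theta}2+\frac{e\mathcal R}{2c}.$$

Hence $\mathcal R\ge c^2\theta/(2c+e)$. The claim holds in both cases.

To prove (6), let $T$ be the balance point, so that $\theta=LT^{-q}=\psi_q$. Put $w_N=\min(w,N)$ and $\sigma_N^2=(2\pi)^{-1}\int_{-T}^Tw_N\,d\lambda$, and define

$$f_N(t)=\frac{\theta}{4\pi\sigma_N^2}\int_{-T}^Tw_N(\lambda)\cos(\lambda t)\,d\lambda. \tag{20}$$

Then $f_N\in L_2$ and $f_N(0)=\theta/2$. Since $|\hat K|^2w_N\le1$, Plancherel's identity gives $\|Kf_N\|_2\le\theta/(2\sigma_N)$.

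Further, $|f_N^{(j)}|\le\theta T^j/2$ for all $j$. With $m$ as in the definition of $\Sigma^q(L)$,

$$|f_N^{(m)}(t)-f_N^{(m)}(t')|\le\theta T^m\min(1,T|t-t'|)\le L|t-t'|^{q-m}.$$

Thus $f_N\in\Sigma^q(L)$. For large $N$ we have $2\sigma_N\ge\sigma(T)$, so (19) holds with $c=1/2$. This proves (6).

For (7), let $q=l-1/p$ and let $T$ be the balance point with $L|D|^{1/p}$ in place of $L$. Fix a real Schwartz function $u$ with $u(0)=1$ and $\hat u$ supported in $1\le|\lambda|\le2$. For $f(t)=c\theta u(Tt)$, scaling and Assumption C give

$$\|f^{(l)}\|_p=cL|D|^{1/p}\|u^{(l)}\|_p,\qquad \|Kf\|_2^2\le\frac{c^2C_0\|\hat u\|_\infty^2}{\pi}\,\frac{\theta^2}{\sigma^2(T)} .$$

For small $c=c(l,p,C_0)$, the function $f$ belongs to $W_p^l(L,D)$ and satisfies (19). ∎

### 4.4. Proof of Theorem 3

(i) Let $\mathcal N$ be the closure of $\{Ku:u\in L_2,\ u=0\text{ on }D\}$. If $h\perp\mathcal N$, then $K^*h$ vanishes outside $D$. As $d$ is not admissible, $K^*h=0$, and so $h\perp K\mathbf 1_D$. Therefore $K\mathbf 1_D\in\mathcal N$.

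For every $\theta>0$ there is thus $u\in L_2$, vanishing on $D$, such that $f=\theta\mathbf 1_D-u$ satisfies $\|Kf\|_2\le\varepsilon$. By (18), every estimator has risk at least $\theta/(1+\sqrt e)$ at $0$ or at $f$. Let $\theta\to\infty$.

(ii) Use (20) with $\theta=LT^{-q}$. As before, $f_N\in\Sigma^q(L)$ and $f_N(0)=\theta/2$. Now $\sigma_N\to\infty$, so $\|Kf_N\|_2\to0$. In the limit, (18) gives $\theta/2\le2\,\mathcal R(\tilde f,\Sigma^q(L))$. ∎

### 4.5. Proof of Theorem 4

(i) Let $g=K^*h$ be non-zero and compactly supported. Then $\int(1+\lambda^2)^{-1}\ln|\hat g|\,d\lambda>-\infty$ (Paley and Wiener 1934, Theorem XII). Since $\ln|\hat K|\ge\ln|\hat g|-|\hat h|$ almost everywhere and $\hat h\in L_2$, we get $\mathcal L(K)>-\infty$.

(ii) We use an infinite convolution, as in Ingham (1934). Let $n_j=j+\lceil\ln_+\sigma(2^{j+1})\rceil$. The hypothesis and the monotonicity of $\sigma$ give $\sum n_j2^{-j}<\infty$. Choose $j_0\ge1$ with $e\sum_{j\ge j_0}n_j2^{-j}\le d$.

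Let $g$ be the density of a sum of independent variables, $n_j$ of which are uniform on $[-e2^{-j},e2^{-j}]$ for each $j\ge j_0$. It is bounded and supported in $D$. For $2^j\le|\lambda|\le2^{j+1}$, $j\ge j_0$, we have $|\hat g(\lambda)|\le e^{-n_j}\le e^{-j}/\sigma(2^{j+1})$. Hence $\|g\|_K^2\le\sigma^2(2^{j_0})+\sum_{j\ge j_0}e^{-2j}<\infty$.

(iii) If $|\hat K|$ is essentially decreasing, then $\sigma(T)\le C\sqrt T/|\hat K(T)|$, and (ii) applies.

For the Lipschitz case we use the theorem of Beurling and Malliavin (1962), in the form proved in Mashreghi *et al.* (2006):

> If $\Omega\ge0$ is Lipschitz and $\int\Omega(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$, then for every $d>0$ there is a non-zero $g\in L_2$, supported in $[-d,d]$, with $|\hat g|\le e^{-\Omega}$.

The choice $\Omega=\ln(\|\hat K\|_\infty/|\hat K|)+\ln(1+|\lambda|)$ gives $\|g\|_K<\infty$.

If $K$ is infinitely divisible with Gaussian variance $s^2$, then

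$$-\ln|\hat K(\lambda)|=\frac{s^2\lambda^2}2+\int(1-\cos\lambda x)\,\nu(dx).$$

Since $\int(1-\cos\lambda x)(1+\lambda^2)^{-1}d\lambda=\pi(1-e^{-|x|})$, the stated criterion for $\mathcal L(K)>-\infty$ follows. When it holds, $-\ln|\hat K(\lambda)|\le2\int\min(1,T^2x^2)\,\nu(dx)$ for $|\lambda|\le T$. Also $\int_1^\infty T^{-2}\min(1,T^2x^2)\,dT\le\min(1,2|x|)$. So (ii) applies.

(iv) Here $\hat K(\lambda)=\frac12\big(\Lambda(\lambda)+e^{-\lambda^2/2}\big)$ with $\Lambda(\lambda)=4\lambda^{-2}\sin^2(\lambda/2)$. For integers $j\ne0$ put $\eta_j=e^{-j^2}$. Then

$$\hat K(\lambda)\le\eta_j^2\qquad\text{for }|\lambda-2\pi j|\le\eta_j. \tag{21}$$

Thus $\sigma^2(2\pi|j|+1)\ge e^{3j^2}/\pi$. Together with $\hat K(\lambda)\ge\frac12e^{-\lambda^2/2}$, this gives $\ln\sigma(T)\asymp T^2$.

The function $\Lambda(\lambda)/(\lambda^2-4\pi^2)$ belongs to $PW_1$. Its ratio to $\hat K$ is continuous and $O(\lambda^{-2})$. Hence every $d\ge1$ is admissible.

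Now let $d<1$, and let $g$ be supported in $D$ with $\|g\|_K<\infty$. Put $F=\hat g$. By (21), $\int_{|x|\le\eta_j}|F(2\pi j+x)|^2dx=O(\eta_j^4)$. Since $F''$ is bounded on $\mathbb R$, Taylor's formula gives

$$2\eta_j|F(2\pi j)|^2+\tfrac23\eta_j^3|F'(2\pi j)|^2=O(\eta_j^4).$$

So $F(2\pi j)$ and $iF'(2\pi j)$ are $O(e^{-j^2/2})$. These are the Fourier coefficients of the $1$-periodic functions

$$U(t)=\sum_{n\in\mathbb Z}g(t+n),\qquad V(t)=\sum_{n\in\mathbb Z}(t+n)\,g(t+n),$$

which therefore have real-analytic versions.

For $|t|<1-d$ only the term $n=0$ contributes. Thus $V(t)=tU(t)$ there, and by analyticity on all of $\mathbb R$. Periodicity then forces $U=V=0$. For almost all $t\in(0,1)$ we have $g(t-1)=tU(t)-V(t)$ and $g(t)=U(t)-g(t-1)$. Hence $g=0$, and $d$ is not admissible. ∎
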